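# Kernel-Based Q-Learning without a Simulator or Exploration: A Sharp Spectral Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for kernel-based reinforcement learning (RL) rely on a generative model, on directed exploration, or on data that cover the target policy. We determine when none of these is needed. In the kernel MDP model of Yeh et al. (2023), isotropic kernels with a decreasing spectral density $\rho$ obey a dichotomy. If Krein's integral $\int_1^\infty u^{-2}\log(1/\rho(u))\,du$ diverges, one trajectory of any behaviour with some action noise yields a policy that is near-optimal at every state, including unreachable ones. No resets, mixing or coverage are assumed, and at a fixed per-step accuracy the length of the trajectory does not depend on the discount factor. If the integral converges, the model contains every finite MDP, and no trajectory suffices, however it is collected. We also give upper and lower bounds on the required length, which match up to the constant in an explicit integral equation. For the squared exponential kernel the length is $((1-\gamma)\epsilon)^{-2-o(1)}$, and a generative model cannot improve this exponent.

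## 1 Introduction

An RL algorithm in a continuous space must generalize from the transitions it observes to those it does not. Kernel models are a standard way to make this possible. Yeh et al. (2023) study discounted Markov decision processes (MDPs) whose transition density, as a function of the current state and action, has bounded norm in a reproducing kernel Hilbert space (RKHS). Write $H=1/(1-\gamma)$. For smooth kernels such as the squared exponential (SE), their algorithm KQLearn finds a policy that is $\epsilon$-optimal at every state from $\tilde O(H^7/\epsilon^2)$ samples. It uses a generative model to query the points where the kernel model is most uncertain.

Most learners have no such simulator. The literature offers two substitutes: directed exploration, usually with resets, and the assumption that logged data cover the policy to be learned. In finite MDPs something of this kind is unavoidable. One wrong action can lead into a trap, and random actions can take exponentially long to open a combination lock.

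We ask whether the same is true of kernel MDPs. The answer depends on the kernel, and it cuts across the usual classification by polynomial or exponential eigendecay. Two kernels can both have polylogarithmic information gain, while a random walk is almost as good as a simulator for one and useless for the other.

### 1.1 Contributions

- **An algorithm for one passive trajectory.** We modify KQLearn to run on a single trajectory of an arbitrary history-dependent behaviour with some action noise. Theorem 1 bounds its sample complexity for any kernel with a unique continuation property. It also shows that such MDPs have no traps: the span of $V^*$ is bounded independently of $\gamma$.
- **A sharp criterion.** Theorem 2 shows that Krein's condition is equivalent to each of three properties: bounded span, learnability from one trajectory, and sublinear regret without resets.
- **Matching rates.** Theorem 3 characterizes the required trajectory length by one integral of the spectrum. Table 1 gives examples. For the SE kernel the horizon exponent falls from $7$ to $2+o(1)$ without a simulator. This is below the exponent $3$ that Yeh et al. ask about.

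**Table 1.** Samples needed for a policy that is $\epsilon$-optimal at every state, with $\eta=(1-\gamma)\epsilon$. Each entry of the last column is both an upper and a lower bound.

| Kernel | Order of $\log(1/\rho(u))$ | Generative model (Yeh et al.) | One passive trajectory |
|---|---|---|---|
| Squared exponential | $u^2$ | $\tilde O(H^7/\epsilon^2)$ | $\eta^{-2-\Theta(1/\log\log(1/\eta))}$ |
| Rational quadratic | $u$ | $\tilde O(H^7/\epsilon^2)$ | $\eta^{-2-\Theta(1)}$ |
| Just above the threshold | $u/\log u$ | $\tilde O(H^7/\epsilon^2)$ | $\exp(\log^{1+\Theta(1)}(1/\eta))$ |
| Just below the threshold | $u/\log^2u$ | $\tilde O(H^7/\epsilon^2)$ | $\infty$ |
| Matérn | $\log u$ | $\tilde O(H^{7+3d/\nu}/\epsilon^{2+d/\nu})$ | $\infty$ |

We do not match the constants inside $\Theta$. They depend on the kernel, the dimension, the norm bound and the action noise, and can be large. Proposition 1 gives an explicit quasi-polynomial bound in all parameters for the SE kernel.

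### 1.2 Related Work

With a generative model, Kitamura et al. (2023) obtain the horizon exponent $3$ for linear MDPs. Zurek and Chen (2024) show that a bounded span lowers it in the tabular case. Without a generative model, kernel MDPs are learned by directed exploration with resets (Yang et al., 2020; Kayal et al., 2025), or under an assumed bound on the bias function (Vakili and Olkhovskaya, 2024). Hu and Simchi-Levi (2026) determine the minimax episodic regret for Sobolev kernels. Like us, they use the fact that the norm bound also bounds the density.

Learning from passive data is usually analysed under concentrability (Munos and Szepesvári, 2008). Without it, exponentially many samples can be needed (Xiao et al., 2022). Undirected exploration is known to suffice under additional conditions on the MDP (Liu and Brunskill, 2018; Dann et al., 2022) and in linear control (Simchowitz and Foster, 2020). Long and Han (2021) measure the difficulty of RL in an RKHS by a response to distribution mismatch, which is related to the modulus used here. Our condition concerns the kernel alone.

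The harmonic analysis behind the criterion is classical. Krein (1945) showed that the integral decides whether a stationary process is determined by its past. Its link to unique continuation is due to Ingham (1934), Levinson and Beurling; see Koosis (1988). Our quantitative estimates adapt ideas of Bang (1953), Nazarov et al. (2004) and Borichev et al. (2004), with the reduction to segments of Brudnyi and Ganzburg (1973). Extrapolation from noisy data is studied by Demanet and Townsend (2019) and, for polynomials under covariate shift, by Kalavasis et al. (2024). The span bound, the dichotomy for MDPs and the resulting sample complexities are, to our knowledge, new.

**Paper structure.** Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 states the results. Section 5 proves Theorem 1 and states the lemmas behind the other results, whose proofs are in the appendix.

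## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

Let $\mathcal S=[0,1]^{d_S}$ and $\mathcal A=[0,1]^{d_A}$ with $d_S,d_A\ge1$, and let $\mathcal Z=\mathcal S\times\mathcal A=[0,1]^d$. Superscripts index coordinates, and $|E|$ denotes volume. The reward $r:\mathcal Z\to[0,1]$ is known and continuous. The transition law has an unknown density $p(s'|z)$, and $PV(z)=\int V(s')p(s'|z)\,ds'$.

The functions $V^\pi$, $V^*$ and $Q^*$ are the usual $\gamma$-discounted values. A stationary policy $\pi$ is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state. We call $\eta=(1-\gamma)\epsilon\in(0,1)$ the per-step accuracy, and write $\mathrm{sp}(V)=\max V-\min V$.

### 2.2 RKHS and Spectral Bandwidth

Let $K$ be a continuous kernel on $\mathcal Z$ with $K(z,z)\le1$. Its RKHS norm satisfies $\|f\|_\infty\le\|f\|_K$. Let $\mathcal E(u)$ be the logarithm of the smallest size of a subset of the unit ball that is $u$-dense in that ball for the supremum norm. It is finite by the Arzelà–Ascoli theorem. The *continuation modulus* is

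$$\omega_\alpha(\zeta)=\sup\big\{\|f\|_\infty:\ \|f\|_K\le1,\ |\{z:|f(z)|\le\zeta\}|\ge\alpha\big\}.$$

Theorem 1 holds for every such kernel. The other results use the following assumption.

**Assumption 1.** $K(z,z')=\int e^{i\xi\cdot(z-z')}\sigma(d\xi)$ for a probability measure $\sigma=\frac12\delta_0+\rho(|\xi|)\,d\xi$. The function $\rho$ is nonincreasing, and $\sigma$ has a finite moment of some positive order.

Thus $K=(1+K_0)/2$, where $K_0$ can be the SE, rational quadratic or Matérn kernel. The added constant matters. Transition densities integrate to one, so the model below is empty unless constants lie in the RKHS. They do not for the plain SE kernel (Steinwart et al., 2006). Under Assumption 1, $\|1\|_K\le\sqrt2$.

*Krein's condition* is

$$\int_1^\infty\frac{\log(1/\rho(u))}{u^2}\,du=\infty. \tag{K}$$

For $t\ge1$, the bandwidth at accuracy $e^{-t}$ is $R(t)=\inf\{u\ge0:\sigma(|\xi|>u)\le e^{-2t}\}$. It is positive and nondecreasing. We call $K$ *regular* if $R(2t)=O(R(t))$. Finally, define

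$$\kappa(t)=\log\Big(1+\frac t{R(t)}\Big),\qquad \Phi(x,y)=\int_x^y\frac{\kappa(t)}t\,dt.$$

### 2.3 Problem Formulation

**Assumption 2.** The density is jointly measurable, and $\|p(s'|\cdot)\|_K\le c$ for all $s'\in\mathcal S$.

This is the assumption of Yeh et al., with the volume of the state space absorbed into $c\ge1$. Let $\mathcal M_c$ be the class of such MDPs. The assumption gives

$$p(s'|z)\le c,\qquad \|PV\|_K\le c\|V\|_\infty. \tag{1}$$

The second bound is their Lemma 3. It also shows that $V^*$ is continuous.

The learner observes one trajectory $s_0,a_0,s_1,\dots,s_N$ from an arbitrary initial state.

**Definition 1.** A behaviour is *$\beta$-diffuse*, for $0<\beta\le1/2$, if the following holds given any history and current state. For every $F\subset\mathcal A$ with $|F|\le\beta$, the action falls outside $F$ with probability at least $\beta$.

Uniform actions are diffuse, as is any controller with $\varepsilon$-greedy randomization. A diffuse behaviour may also stay forever in a small ball of actions, so it need not cover the optimal policy.

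For comparison, an *online learner* chooses its own actions and may return to any state it has visited. The *regret* over $T$ steps without such returns is the largest expected total reward of any strategy, minus the learner's.

## 3 Kernel-Based Q-Learning from One Trajectory

Let $N=2n$. We keep every second transition, setting $\tilde z_i=(s_{2i-1},a_{2i-1})$ and $\tilde s_i=s_{2i}$. Fix a span parameter $B>0$. For $V$ with minimum $m$ and span at most $B$, define

$$\widehat PV=m+\arg\min_{\|f\|_K\le cB}\sum_{i=1}^n\big(f(\tilde z_i)-V(\tilde s_i)+m\big)^2.$$

This is kernel ridge regression in its constrained form.

**Algorithm 1 (Passive KQLearn).**

1. Set $V_0=0$ and $L=\lceil H\log(2/\eta)\rceil$.
2. For $\ell=1,\dots,L$, set
$$Q_\ell=r+\gamma\widehat PV_{\ell-1}-\eta/4,\qquad U_\ell=\max_aQ_\ell(\cdot,a),\qquad V_\ell=\min\{U_\ell,\ \min U_\ell+B\}.$$
3. Return $\pi(s)\in\arg\max_a\max_{\ell\le L}Q_\ell(s,a)$.

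As in KQLearn, optimizations over $\mathcal S$ and $\mathcal A$ are taken to be exact. The span truncation follows Fruit et al. (2018). The last step acts greedily on the maximum of all iterates. It is a form of the monotonicity argument of Sidford et al. (2018), and it avoids the usual loss of a factor $H$ in passing from values to a policy.

## 4 Sample Complexity of Passive KQLearn

**Theorem 1.** Consider an MDP in $\mathcal M_c$ and a $\beta$-diffuse behaviour, and let $\alpha=\beta/(2c)$.

1. If $B\ge2$ and $\omega_\alpha(3/(cB))\le1/(2c)$, then $\mathrm{sp}(V^*)\le B$ for every $\gamma$.
2. Let $B\ge\mathrm{sp}(V^*)$, let $\zeta>0$ satisfy $\omega_\alpha(\zeta)\le\eta/(8cB)$, and put $u=\beta\zeta^2/200$. If
$$n\ge\frac{\mathcal E(u)+\log(2/\delta)}u,$$
then Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$.

Whenever $\omega_\alpha(\zeta)\to0$ as $\zeta\to0$, this gives a finite sample complexity that depends on $(\epsilon,\gamma)$ only through $\eta$.

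### 4.1 The Dichotomy

**Theorem 2.** Let $K$ satisfy Assumption 1.

**(A)** If (K) holds, then for every $c$:

1. $\mathrm{sp}(V^*)$ is bounded uniformly over $\mathcal M_c$ and $\gamma$.
2. For all $\eta,\beta,\delta$ there is an $N$, independent of $\gamma$, such that $N$ steps of any $\beta$-diffuse behaviour give an $\eta H$-optimal policy with probability $1-\delta$.
3. Playing uniform actions and then committing to the output of Algorithm 1 has regret $o(T)$, uniformly over $\mathcal M_c$.

**(B)** If (K) fails, every finite MDP is realized in $\mathcal M_c$, with $c$ depending only on $K$ and the numbers of states and actions. In particular, there is a $c$ such that for every $\gamma\ge1/2$:

1. Some MDP in $\mathcal M_c$ has $\mathrm{sp}(V^*)=H$.
2. No online learner finds an $H/8$-optimal policy with probability $0.9$ throughout $\mathcal M_c$, in any number of steps. With a generative model, at least $H/2$ samples are needed.
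3. Every learner has regret at least $(T-1)/2$ on some MDP in $\mathcal M_c$.

Moreover, in case (B), for every $m$ there is a $c$ for which uniform actions need $H^m/2$ restarts to reach accuracy $3^{-m}H/5$ at the initial state alone.

### 4.2 Optimality of the Sample Complexities

**Theorem 3.** Let $K$ be regular and satisfy Assumption 1 and (K). Fix $c\ge8$, $\beta\le1/8$ and the success probability $0.9$. There are constants $C_1,C_2>0$ such that the following hold over $\mathcal M_c$, for all $\gamma\ge1/2$ and all sufficiently small $\eta$.

1. Algorithm 1 succeeds from $N$ steps of every $\beta$-diffuse behaviour if $\Phi(\log\frac1\eta,\frac12\log N)\ge C_2$.
2. For some $\beta$-diffuse behaviour, every successful algorithm has $\Phi(\log\frac1\eta,\frac12\log N)\ge C_1$. This holds even if only the value at the initial state counts.
3. For sufficiently small $\epsilon$, every successful online learner has $\Phi(\log\frac1\epsilon,\frac12\log N)\ge C_1$.
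4. Every successful learner with a generative model has $N=\Omega(\eta^{-2})$.

The passive sample complexity therefore solves

$$\int_{\log(1/\eta)}^{\frac12\log N}\log\Big(1+\frac t{R(t)}\Big)\frac{dt}t=\Theta(1). \tag{2}$$

By part 3, for fixed $\gamma$ the best possible exploration strategy obeys the same equation.

**Specific kernels.** Put $x=\log(1/\eta)$ and $y=\frac12\log N$.

- For the SE kernel, $R(t)\asymp\sqrt t$, and (2) reads $y-x\asymp x/\log x$.
- For the rational quadratic kernel, $R(t)\asymp t$, and (2) reads $y-x\asymp x$.
- For the third kernel in Table 1, $R(t)\asymp t\log t$, and (2) reads $y=x^{1+\Theta(1)}$.

The last two kernels in the table violate (K).

**Proposition 1.** Let $K_0$ be the SE kernel with lengthscale $l$. Algorithm 1 with $B=H$ succeeds with probability $1-\delta$ from

$$N=\exp\Big(O\Big(\big(1+\tfrac d{l^2}+\log\tfrac{cH}\eta\big)\log^2\tfrac{cd}\beta\Big)\Big)\log\tfrac2\delta$$

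steps of any $\beta$-diffuse behaviour. The implied constant is absolute.

This is quasi-polynomial in every parameter when the lengthscale is comparable to the diameter $\sqrt d$.

## 5 Analysis

The proof of Theorem 1 uses both halves of (1). The density bound spreads every transition over a set of positive volume. The norm bound lets us continue an estimate from that set to all of $\mathcal Z$.

**Absence of traps.** Let $U=V^*-\min V^*$ and $\Delta=\max U$. Since $0\le r\le1$ and $0\le V^*\le H$, the Bellman equation gives, for all $(s,a)$,

$$PU(s,a)\le U(s)+1,\qquad U(s)\le1+\max_{a'}PU(s,a').$$

At a minimizer of $V^*$ we have $PU\le1$. By Markov's inequality, the next state then lies in $G=\{U\le2\}$ with probability at least $1/2$. Hence $|G|\ge1/(2c)\ge\alpha$ by (1).

On $G\times\mathcal A$ we have $0\le PU\le3$, and $\|PU\|_K\le c\Delta$. If $\Delta>B$, then

$$\Delta\le1+\|PU\|_\infty\le1+c\Delta\,\omega_\alpha\big(3/(cB)\big)\le1+\Delta/2.$$

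This gives $\Delta\le2\le B$, a contradiction. Part 1 of Theorem 1 follows.

**Error in kernel regression.** Let $M=cB$. For $\|g\|_K\le M$, define $W_g=\max_a(r+\gamma g)(\cdot,a)$ and $v_g=\min\{B,W_g-\min W_g\}$. Let $\mathcal V$ consist of these functions and $0$. Every $V_\ell-\min V_\ell$ belongs to $\mathcal V$. Let $\nu_i$ be the conditional law of $\tilde z_i$ given the trajectory up to $s_{2i-2}$.

**Lemma 1.** Fix $u>0$. With probability at least $1-\delta$, for all $v\in\mathcal V$,

$$\frac1n\sum_{i=1}^n\int(\widehat Pv-Pv)^2\,d\nu_i\le128M^2\Big(u+\frac{\mathcal E(u)+\log(2/\delta)}n\Big).$$

**From the trajectory to every state and action.** Suppose $E\subset\mathcal Z$ has $|E|\le\alpha$. The states whose section of $E$ has volume above $\beta$ have total volume at most $1/(2c)$. By (1), $s_{2i-1}$ avoids them with conditional probability at least $1/2$. Definition 1 then gives $\nu_i(E^c)\ge\beta/2$.

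Now let $f=(\widehat Pv-Pv)/(2M)$, so that $\|f\|_K\le1$. Under the hypotheses of part 2, Lemma 1 gives

$$\frac1n\sum_i\int f^2\,d\nu_i\le64u<\frac{\beta\zeta^2}2.$$

The set $\{|f|\le\zeta\}$ must therefore have volume above $\alpha$. Hence

$$\|\widehat Pv-Pv\|_\infty\le2M\omega_\alpha(\zeta)\le\eta/4\qquad\text{for all }v\in\mathcal V. \tag{3}$$

**Value of the policy.** By (3),

$$r+\gamma PV_{\ell-1}-\eta/2\le Q_\ell\le r+\gamma PV_{\ell-1}.$$

Span truncation is monotone, commutes with adding constants, and fixes $V^*$. Induction gives $V_\ell\ge V^*-\gamma^\ell H-\eta H/2$, so $V_L\ge V^*-\epsilon$.

Let $\bar V=\max\{0,U_1,\dots,U_L\}$, which dominates every $V_\ell$. Then $\max_\ell Q_\ell\le r+\gamma P\bar V$, and the right side is nonnegative. Evaluating at $\pi(s)$ gives

$$\bar V(s)\le r(s,\pi(s))+\gamma P\bar V(s,\pi(s)).$$

Iterating this inequality yields $V^\pi\ge\bar V\ge V_L\ge V^*-\epsilon$. This proves Theorem 1. ∎

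**The continuation modulus.** The remaining results rest on three lemmas, all under Assumption 1. The first says that a function cannot grow from $e^{-y}$ to $e^{-x}$ across the domain when $\Phi(x,y)$ is large.

**Lemma 2.** Fix $\alpha\in(0,1]$.

1. If (K) holds, then $\omega_\alpha(\zeta)\to0$ as $\zeta\to0$.
2. If $K$ is regular, there is a constant $C$ such that, for large $x$, $\Phi(x,y)\ge C$ implies $\omega_\alpha(e^{-y})\le e^{-x}$.

The other two lemmas construct functions that do grow. The integer $q$ depends only on $K$ and is defined in Appendix A.

**Lemma 3.** Let $1\le j_0\le j_1\le\infty$, and suppose $w=eq\sqrt d\sum_{j=j_0}^{j_1}1/R(j)$ is finite. There is a symmetric product probability measure $\varphi$ on $[-w,w]^d$ with the following property. For every $\tau\in C_c^\infty(\mathbb R^d)$ there is an $f$ with

$$\|f\|_K\le C_\tau e^{qj_0},\qquad\|f-\tau*\varphi\|_\infty\le C_\tau e^{-q(j_1-j_0)}.$$

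The constant $C_\tau$ does not depend on $j_0$ or $j_1$.

**Lemma 4.** Let $K$ be regular and satisfy (K). There is a $\theta>0$ such that, for every large $x$, there are $y$ with $\Phi(x,y)\ge\theta$ and $f$ with $\|f\|_K\le1$ satisfying

$$|f|\le e^{-y}\ \text{on }\{z^1\le\tfrac14\},\qquad f\ge\theta e^{-x}\ \text{on }\{z^1=1\},\qquad f(\mathbf e_1)-f(\mathbf e_1+\mathbf e_d)\ge\theta e^{-x}.$$

Here $\mathbf e_i$ is the $i$-th coordinate vector.

## 6 Conclusion

Krein's condition separates two kinds of kernel MDP. When it holds, there are no traps, and action noise can replace the simulator at the cost given by (2). When it fails, all the difficulties of finite MDPs are present. In particular, a near-optimal sample complexity exponent for the SE kernel is not by itself evidence that an algorithm explores well, since a random walk attains it too.

The positive results extrapolate, so they depend on the model being correct away from the data. Their behaviour under misspecification, and the exact constant in (2), remain open.

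## Appendix A: Spectral Representation

Throughout the appendix, $C$ may change from line to line. It depends only on $K$ and the fixed parameters $c,\beta,\alpha$.

The unit ball of the RKHS consists of the restrictions to $\mathcal Z$ of the real functions $f(z)=\int e^{i\xi\cdot z}g(\xi)\,\sigma(d\xi)$ with $\|g\|_{L^2(\sigma)}\le1$. Let $f_t$ be the real part of the integral over $|\xi|\le R(t)$. By Cauchy–Schwarz, for every unit vector $v$,

$$\|f-f_t\|_\infty\le e^{-t},\qquad\|\partial_v^kf_t\|_\infty\le R(t)^k. \tag{4}$$

**Entropy.** Let $k=\lceil\max\{t,e^2\sqrt dR(t)\}\rceil$. By (4), $f$ is within $2e^{-t}$ of the Taylor polynomial of $f_t$ of degree less than $k$. These polynomials are bounded by $3$ and lie in a space of dimension at most $k^d$. The volume bound for nets gives

$$\mathcal E(6e^{-t})\le k^d\log(9e^t). \tag{5}$$

For a regular kernel this is polynomial in $t$.

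**A lower bound on the density.** Let $\bar\sigma(u)=\sigma(|\xi|>u)$, and let $m_b$ be a finite moment of $\sigma$, of order $b>0$. Since $\rho$ is nonincreasing, $\bar\sigma(u)\le C\rho(u)A^d+m_bA^{-b}$ for every $A>0$. Choose $A^b=2m_b/\bar\sigma(u)$. This gives $\rho(u)\ge\bar\sigma(u)^q/C$, where $q=\lceil1+d/b\rceil$. Consequently,

$$\frac1{\rho(|\xi|)}\le Ce^{2qt}\ \text{ for }|\xi|<R(t),\qquad\Big\|\int e^{i\xi\cdot z}F(\xi)\,d\xi\Big\|_K^2\le\int\frac{|F(\xi)|^2}{\rho(|\xi|)}\,d\xi. \tag{6}$$

The second inequality is the representation above with $g=F/\rho$.

**Krein's condition.** We also have $\bar\sigma(u)\ge\rho(u+1)/C$ for $u\ge1$. So (K) is unchanged if $\rho$ is replaced by $\bar\sigma$. By Fubini's theorem,

$$\int_1^\infty\frac{dt}{R(t)}=\int_0^\infty\Big(\tfrac12\log\frac1{\bar\sigma(u)}-1\Big)_+\frac{du}{u^2}.$$

Therefore

$$\text{(K)}\iff\int_1^\infty\frac{dt}{R(t)}=\infty. \tag{7}$$

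**Properties of $\Phi$.** We always have $\kappa(t)=O(\log t)$. Moving an endpoint $t$ of $\Phi$ by $O(\log t)$ therefore changes $\Phi$ by $o(1)$.

For a regular kernel, $\kappa$ varies by at most a constant factor on each interval $[t,2t]$. In that case (K) implies $\Phi(1,\infty)=\infty$. Indeed, if $t/R(t)$ is bounded, then $\kappa(t)\asymp t/R(t)$ and (7) applies. Otherwise, infinitely many disjoint intervals $[t,2t]$ each contribute a positive constant.

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 2

**Part (A).** Statements 1 and 2 follow from Theorem 1 and Lemma 2.

For statement 3, fix $\eta$, let $B\ge2$ be the span bound, and choose $\gamma$ so that $H=B/\eta$. Play uniform actions for the $N$ steps required with $\delta=\eta$, and then play the output $\pi$. Let $g=(1-\gamma)\min V^*$. Every action satisfies

$$r(s,a)\le V^*(s)-PV^*(s,a)+g+\eta.$$

By telescoping, every strategy earns at most $T(g+\eta)+B$ in expectation. If $\pi$ is $\eta H$-optimal, then

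$$r(s,\pi(s))\ge V^\pi(s)-PV^\pi(s,\pi(s))+g-\eta.$$

So $\pi$ earns at least $(T-N)(g-\eta)-H$. The regret is at most $N+2B/\eta+3\eta T$. Letting $\eta\to0$ slowly as $T$ grows proves the claim.

**Part (B): the embedding.** By (7), $\sum_j1/R(j)<\infty$. We may therefore take $j_1=\infty$ in Lemma 3, with $w\le1$ as small as we wish. Then $\tau*\varphi$ itself lies in the RKHS.

Take a finite MDP with transitions $P_0(i'|i,j)$ and rewards $r_0(i,j)$. Choose a smooth nonnegative partition of unity $(\tau_i)$ on $\mathbb R$, indexed by its states, such that $\tau_i=1$ within distance $w$ of an interval $I_i\subset[0,1]$. Choose $(\tau_j')$ in the same way for its actions.

Multiply $\tau_i(s^1)\tau'_j(a^1)$ by a smooth cutoff equal to $1$ on $[-1,2]^d$, and convolve with $\varphi$. On $\mathcal Z$ this gives RKHS functions $\psi_i(s^1)\psi'_j(a^1)$. Here $(\psi_i)$ and $(\psi'_j)$ are again partitions of unity, each member of which equals $1$ on its own interval. Define

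$$p(s'|s,a)=\sum_{i,j,i'}\psi_i(s^1)\psi_j'(a^1)P_0(i'|i,j)\frac{\mathbf 1\{s'^1\in I_{i'}\}}{|I_{i'}|},\qquad r(s,a)=\sum_{i,j}\psi_i(s^1)\psi'_j(a^1)r_0(i,j).$$

The norm of $p(s'|\cdot)$ is bounded independently of $P_0$. The slab $\{s^1\in I_i\}$ behaves as state $i$. Action $a$ behaves as the mixed action $(\psi_j'(a^1))_j$, and every pure action is available. This is the sense in which the finite MDP is realized. With two actions we take $\tau_2'(u)=\tau_1'(1-u)$, so that a uniform action gives each weight $1/2$.

**Part (B): the consequences.** Define two MDPs $F_\pm(\lambda)$ with states *fork*, *good* and *bad*. The last two are absorbing, and the reward is $1$ at *good* and $0$ elsewhere. The process leaves *fork* with probability $\lambda$ at each step. It moves to *good* if the action is correct and to *bad* otherwise. Action 1 is correct in $F_+$, and action 2 is correct in $F_-$.

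The span of $V^*$ is $H$, which proves statement 1.

For any strategy started at *fork*, the expected rewards at time $t$ in $F_+$ and $F_-$ sum to $1-(1-\lambda)^t$. This is the optimal expected reward in either MDP. Taking $\lambda=1$ proves statement 3.

Taking $\lambda=1/H$, the two discounted losses at *fork* sum to $\gamma H/(1+\gamma)\ge H/3$. So no policy is $H/8$-optimal in both MDPs. An online learner started at *bad* sees the same law in both. A generative query has laws within total variation $1/H$, so success probability $0.9$ requires $N/H\ge0.8$. This proves statement 2.

For the final claim, put a chain of $m$ states with zero reward before $F_\pm(1)$. In the chain, action 1 advances with probability $1/H$ and otherwise stays, while action 2 leads to *bad*. From the first state, the two losses of any policy sum to at least

$$\Big(\frac\gamma{1+\gamma}\Big)^m\gamma H\ge\frac{3^{-m}H}2.$$

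An episode of uniform actions reaches *fork* with probability at most $H^{-m}$, and the two MDPs agree until then. The claim follows. ∎

### B.2 Proof of Theorem 3

**Upper bound.** Take the constant $B$ from Theorem 1 and Lemma 2. Let $x=\log(8cB/\eta)$, and choose $y$ so that $\Phi(x,y)$ equals the constant $C$ of Lemma 2. Theorem 1 applies with $\zeta=e^{-y}$.

By (5), a length $N_0$ with $\frac12\log N_0=y+O(\log y)$ suffices. Appendix A then gives $\Phi(\log\frac1\eta,\frac12\log N_0)=C+o(1)$. Part 1 follows with $C_2=C+1$.

**Two MDPs.** Let $\|f\|_K\le1$ and $\mathcal S_0=\{s^1\le1/4\}$. Let $h$ equal $1$ on $\{s^1\le1/8\}$, $-1$ on the rest of $\mathcal S_0$, and $0$ elsewhere. Define

$$p_\pm(s'|z)=4\cdot\mathbf 1_{\mathcal S_0}(s')\pm2f(z)h(s'),\qquad r(s,a)=1-s^1.$$

These densities are at least $2$ on $\mathcal S_0$, and their norms are at most $4\sqrt2+2<8$. At $z$, the Kullback–Leibler divergence between them is at most their $\chi^2$ divergence, which is at most $2f(z)^2$.

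We have $Q^*_\pm=r+b_\pm\pm\gamma\lambda_\pm f$, where $b_\pm$ are constants and $\lambda_\pm=2\int hV_\pm^*$. Since $2\int hr=1/32$ and $|V^*_\pm-r-b_\pm|\le|\lambda_\pm|$, we get $|\lambda_\pm-1/32|\le|\lambda_\pm|/2$. Hence $\lambda_\pm\ge1/48$.

Write $\mathrm{osc}(s)=\max_af(s,a)-\min_af(s,a)$. At any $(s,a)$, the two gaps $V_\pm^*(s)-Q_\pm^*(s,a)$ sum to at least $\mathrm{osc}(s)/96$. The loss of a policy is its expected discounted sum of gaps. Using the density bound on $\mathcal S_0$ for all steps after the first, every policy satisfies

$$\sum_\pm\big(V_\pm^*-V_\pm^\pi\big)(s)\ge\frac{\mathrm{osc}(s)}{96}+\frac H{384}\min_{\mathcal S_0}\mathrm{osc}. \tag{8}$$

If the right side exceeds $2\epsilon$, a successful algorithm distinguishes the two MDPs. If also $|f|\le\zeta$ at every point it can observe, the chain rule and Pinsker's inequality give $N\ge1/(4\zeta^2)$.

**Part 2.** Apply Lemma 4 with $x=\log(\theta/(2000\eta))$. Permute coordinates so that $z^1$ becomes $a^1$; this preserves the norm. Let the behaviour be uniform on $\{a^1\le1/4\}$, which is $1/8$-diffuse.

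Since $\Phi(x,y)\ge\theta$ forces $y-x\to\infty$, we have $\mathrm{osc}\ge\theta e^{-x}/2=1000\eta$ at every state. So (8) exceeds $2\epsilon$ at every state, and $N\ge e^{2y}/4$. Hence $\Phi(\log\frac1\eta,\frac12\log N)\ge\theta-o(1)$.

**Part 3.** Apply Lemma 4 with $x=\log(\theta/(2000\epsilon))$ and no permutation. A learner started in $\mathcal S_0$ never leaves it, and $|f|\le e^{-y}$ there for all actions. At $s=(1,0,\dots,0)$ we have $\mathrm{osc}(s)\ge2000\epsilon$, because $z^d$ is an action coordinate. We conclude as in part 2.

**Part 4.** Take $f=C\eta\chi$, with $\chi$ as in Appendix C.4. Its oscillation is bounded below at every state. For large $C$, (8) exceeds $2\epsilon$, while $|f|\le C\eta$ everywhere. ∎

### B.3 Proof of Proposition 1

Gaussian moments give $\|\partial_v^kf\|_\infty\le\sqrt{(2k-1)!!}\,l^{-k}\le(\sqrt k/l)^k$ on the unit ball. For $k\ge e^4d/l^2$, the interpolation and Taylor remainders of order $k$ on any segment of $\mathcal Z$ are therefore at most $e^{-k}$.

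Let $x=\log(16cH/\eta)$, $k=\lceil e^4d/l^2+x\rceil$ and $\Lambda=\log(2ed/\alpha)$. Inequality (9), on the segment chosen in Appendix C.2, gives $\omega_\alpha(\zeta)\le e^{\Lambda k}\zeta+e^{-x}$. So $\zeta=e^{-\Lambda k-x}$ is admissible in Theorem 1, and $\log(1/u)=O(\Lambda k)$.

Taylor polynomials of degree $O(\Lambda k)$ reach accuracy $u/4$. They span a space of dimension $(d+1)^{O(\Lambda k)}$, so $\mathcal E(u)\le\exp(O(\Lambda^2k))$. Theorem 1 completes the proof. ∎

## Appendix C: Proof of Lemmas

### C.1 Proof of Lemma 1 [Regression on one trajectory]

Fix $f$ with $\|f\|_K\le M$ and $v\in\mathcal V$. Put

$$X_i=(f(\tilde z_i)-v(\tilde s_i))^2-(Pv(\tilde z_i)-v(\tilde s_i))^2,\qquad\mu_i=\int(f-Pv)^2\,d\nu_i.$$

Given the trajectory up to $s_{2i-2}$, the variable $X_i$ has mean $\mu_i$ and second moment at most $16M^2\mu_i$. Also $|X_i|\le8M^2$. With $\lambda=1/(32M^2)$, the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$ shows that $\exp(\lambda\sum_i(\mu_i/2-X_i))$ is a supermartingale. So, with probability $1-\delta'$,

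$$\sum_i\mu_i\le2\sum_iX_i+64M^2\log(1/\delta').$$

The map $g\mapsto v_g$ is $2$-Lipschitz in the supremum norm. Take a union bound over an $Mu$-net for $f$ and a $2Mu$-net for $v$, which have at most $2e^{2\mathcal E(u)}$ pairs. Passing to a nearest pair changes $\mu_i$ by at most $12M^2u$ and $X_i$ by at most $20M^2u$. Hence, simultaneously for all $f$ and $v$,

$$\sum_i\mu_i\le2\sum_iX_i+52nM^2u+64M^2\big(2\mathcal E(u)+\log(2/\delta)\big).$$

By (1), $Pv$ is feasible in the regression. Therefore $\sum_iX_i\le0$ for $f=\widehat Pv$. ∎

### C.2 Proof of Lemma 2 [Continuation]

Let $\|f\|_K\le1$, and suppose $E=\{|f|\le e^{-y}\}$ has $|E|\ge\alpha$. Fix $z_0\in\mathcal Z$. Put $\alpha'=\alpha/d\le1/2$ and $\Lambda=\log(2e/\alpha')$.

**Reduction to a segment.** Let $I_v$ be the segment of $\mathcal Z$ leaving $z_0$ in direction $v$. In polar coordinates about $z_0$,

$$\alpha\le\int|I_v|^{d-1}|E\cap I_v|\,dv,\qquad1=\frac1d\int|I_v|^d\,dv.$$

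So some nondegenerate segment $I\ni z_0$ has $|E\cap I|\ge\alpha'|I|$. Its length is at most $\sqrt d$.

**Interpolation.** Let $J$ be a segment, let $F\subset J$ be closed with $|F|\ge\alpha'|J|$, and let $k\ge1$. Greedily choose $k$ points of $F$ with consecutive gaps at least $\alpha'|J|/k$. On $J$, the absolute values of their Lagrange polynomials sum to at most

$$\sum_{i=1}^k\frac{(k/\alpha')^{k-1}}{(i-1)!\,(k-i)!}=\Big(\frac2{\alpha'}\Big)^{k-1}\frac{k^k}{k!}\le\frac14e^{\Lambda k}.$$

The remainder formula for interpolation gives, for every $g\in C^k(J)$,

$$\sup_J|g|\le\frac14e^{\Lambda k}\sup_F|g|+\Big(\frac{e|J|}k\Big)^k\sup_J|g^{(k)}|. \tag{9}$$

Apply this to $f_t$ and use (4). We obtain

$$\sup_F|f|\le e^{-t}\ \text{ and }\ \Big(\frac{e|J|R(t)}k\Big)^k\le e^{-t}\quad\Longrightarrow\quad\sup_J|f|\le e^{\Lambda k-t}. \tag{10}$$

For $t\ge4\Lambda$, take $k=\lfloor t/(2\Lambda)\rfloor\ge t/(4\Lambda)$, and let $\vartheta=e^{-4\Lambda-1}/(4\Lambda)$. Then (10) gives a *halving rule*: if $|J|\le\vartheta t/R(t)$ and $|f|\le e^{-t}$ on an $\alpha'$-fraction of $J$, then $|f|\le e^{-t/2}$ on all of $J$.

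**Iteration.** Let $x\ge4\Lambda$ and $y\ge2x$. Put $m=\lfloor\log_2(y/x)\rfloor$, $t_j=2^jx$ and $b_j=\vartheta t_j/R(t_j)$. Starting from $J_{m+1}=\varnothing$, we construct segments $J_j\subset I$ for $j=m,\dots,1$ such that

$$|f|\le e^{-t_{j-1}}\ \text{on }J_j,\qquad|J_j|\ge\min\{|I|,\ |J_{j+1}|+b_j/4\}.$$

- If $|J_{j+1}|\ge b_j/4$, extend it within $I$ by $b_j/4$ at each end. Each added piece lies in a segment of length at most $b_j/2$, at least half of which belongs to $J_{j+1}$. The halving rule applies to that segment.
- Otherwise, cut $I$ into $\lceil|I|/b_j\rceil$ equal pieces. One of them meets $E$ in at least an $\alpha'$-fraction of its length, and $y\ge t_j$. Apply the halving rule to that piece. Its length is at least $\min\{|I|,b_j/2\}$, as required.

Since $\sum_{j=1}^mb_j\ge\vartheta\int_{2x}^ydt/R(t)$, we have $J_1=I$ once this integral is at least $4\sqrt d/\vartheta$. As $z_0$ was arbitrary,

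$$\int_{2x}^y\frac{dt}{R(t)}\ge\frac{4\sqrt d}\vartheta\quad\Longrightarrow\quad\omega_\alpha(e^{-y})\le e^{-x}. \tag{11}$$

Together with (7), this proves part 1.

**Part 2.** Let $v=2x/R(2x)$, so that $\kappa(2x)=\log(1+v)$. Fix $v_0$ so large that $v\ge v_0$ implies

$$\log(1+v)\ge5\Lambda,\qquad\frac{e\sqrt d\log(1+v)}{2v}\le(1+v)^{-1/2}.$$

If $v<v_0$, regularity gives $\Phi(x,2x)\le C$. Since $\kappa(t)/t\le1/R(t)$, the claim follows from (11).

If $v\ge v_0$, let $k=\lceil4x/\kappa(2x)\rceil$, which is at most $5x/\kappa(2x)$ for large $x$. Let $t=x+\Lambda k\le2x$. Then

$$\Big(\frac{e|I|R(t)}k\Big)^k\le(1+v)^{-k/2}\le e^{-2x}\le e^{-t}.$$

A single use of (10) gives $\omega_\alpha(e^{-t})\le e^{-x}$. Regularity gives $\Phi(x,t)\le C\kappa(2x)\Lambda k/x\le C'$. So $\Phi(x,y)\ge C'$ implies $y\ge t$, which proves the claim. ∎

### C.3 Proof of Lemma 3 [Smoothing]

We use the classical convolution of boxes. For each $j\in[j_0,j_1]$, take $q$ independent vectors uniform on $[-w_j,w_j]^d$, where $w_j=e\sqrt d/R(j)$. Let $\varphi$ be the law of their sum and $\hat\varphi$ its characteristic function.

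If $|\xi|\ge R(j)$, some coordinate of $\xi$ has absolute value at least $R(j)/\sqrt d$. Each factor of $\hat\varphi$ with index at most $j$ then has modulus at most $1/e$. Hence $|\hat\varphi(\xi)|\le e^{-q(j-j_0+1)}$.

Write $\tau(z)=\int e^{i\xi\cdot z}\hat\tau(\xi)\,d\xi$, and define

$$f(z)=\int_{|\xi|<R(j_1)}e^{i\xi\cdot z}\hat\tau(\xi)\hat\varphi(\xi)\,d\xi.$$

When $j_1=\infty$, the integral is over all of $\mathbb R^d$. By (6), $|\hat\varphi|^2/\rho\le Ce^{2qj_0}$ on the ball $|\xi|<R(j_0)$ and on each shell $R(j)\le|\xi|<R(j+1)$ with $j_0\le j<j_1$. So $\|f\|_K\le Ce^{qj_0}\|\hat\tau\|_2$. The omitted frequencies contribute at most $e^{-q(j_1-j_0)}\|\hat\tau\|_1$. ∎

### C.4 Proof of Lemma 4 [A function hidden from the data]

We distinguish two cases, using a small constant $v_1$ that is fixed in the first.

**Case $x/R(x)<v_1$.** Let $j_0=\lfloor x/(2q)\rfloor$ and $b=1/(8eq\sqrt d)$. By regularity, we can fix $v_1$ so that

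$$\sum_{j=j_0}^{\lceil x\rceil+1}\frac1{R(j)}\le\frac{Cx}{R(x)}\le\frac b4.$$

Let $y=j_1$ be the largest integer with $\sum_{j=j_0}^{j_1}1/R(j)\le b$. It exceeds $x$, and it is finite by (7). By maximality,

$$\int_x^y\frac{dt}{R(t)}\ge b-\frac b4-\frac1{R(y+1)}\ge\frac b2.$$

For $t\in[x,y]$ we have $t/R(t)\le2\int_{t/2}^tdu/R(u)\le2b\le1$. So $\kappa(t)\ge t/(2R(t))$, and $\Phi(x,y)\ge b/4$.

Fix $\tau\in C_c^\infty(\mathbb R^d)$ with the following properties, where distances are in the supremum norm:

- $\tau=0$ for $z^1\le3/8$;
- $\tau\ge1$ within $1/8$ of the face $\{z^1=1\}$ of $\mathcal Z$;
- $\tau=2$ within $1/8$ of $\mathbf e_1$, and $\tau=1$ within $1/8$ of $\mathbf e_1+\mathbf e_d$.

Lemma 3 applies with $w\le1/8$. Let $f$ be $e^{-x}$ times the function it provides. For large $x$, $\|f\|_K\le Ce^{-x/2}\le1$. Moreover,

$$\|f-e^{-x}\tau*\varphi\|_\infty\le Ce^{-x/2-y}.$$

The right side is at most $e^{-y}$ and is $o(e^{-x})$. The three required properties follow from those of $\tau$.

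**Case $x/R(x)\ge v_1$.** Let $\varrho=\min\{1,R(1)/(4\sqrt d)\}$ and

$$\chi(z)=\prod_{i=1}^d\frac{\sin(\varrho z^i)}{\varrho z^i}.$$

On $\mathcal Z$ we have $(\sin1)^d\le\chi\le1$, and $\chi$ is strictly decreasing in each coordinate. Its Fourier transform is bounded and supported in $|\xi|\le R(1)/4$, so $\|\chi\|_K<\infty$ by (6).

For a small constant $\theta_1\le1$, put

$$t=\frac x{4q},\qquad k=\Big\lfloor\frac{\theta_1x}{1+\kappa(x)}\Big\rfloor,\qquad\Omega=\min\Big\{k,\frac{R(t)}2\Big\},\qquad g(u)=\Big(\frac{\sin(\Omega u/k)}{\sin(\Omega/k)}\Big)^k.$$

Note that $k\to\infty$ as $x\to\infty$. We have $g(1)=1$, and $|g|\le(4\sin1)^{-k}\le e^{-k}$ on $[0,1/4]$.

The function $g$ is a combination of exponentials with frequencies at most $\Omega$. Their coefficients have total modulus at most $(2k/\Omega)^k$. So $g(z^1)\chi(z)$ has its spectrum in $|\xi|<R(t)$, and (6) bounds its norm by $Ce^{x/4}(2k/\Omega)^k$.

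By regularity, $2k/\Omega\le2+Cx/R(x)$, so $\log(2k/\Omega)\le C(1+\kappa(x))$. For small $\theta_1$ and large $x$, the norm is therefore at most $e^x$.

Take $f(z)=e^{-x}g(z^1)\chi(z)$ and $y=x+k$. The three required properties follow from those of $g$ and $\chi$. Finally, $y\le2x$, and regularity gives

$$\Phi(x,y)\ge\frac{k\,\kappa(x)}{Cx}\ge\frac{\kappa(x)}{C'(1+\kappa(x))}.$$

This is bounded below by a positive constant, since $\kappa(x)\ge\log(1+v_1)$. ∎
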